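# How Many Bits Does Your EMA Need? A Two-Thirds Law for SGD with Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The EMA Scaling Rule of Busbridge et al. (2023) preserves training dynamics across batch sizes when the Exponential Moving Average (EMA) of the model is stored exactly. We determine how closely an EMA kept in $b$ bits per parameter can follow these dynamics. We consider SGD with additive isotropic Gaussian noise over a fixed time horizon, on any loss with Lipschitz gradient, including losses that use the EMA as a teacher. For small learning rate $\eta$ and large $b$, the smallest achievable root-mean-square trajectory error is
$$\Theta\big(\min\{2^{-2b/3},\ 2^{-b}/\sqrt\eta\}\big).$$
In the small-batch limit, therefore, only two thirds of the stored bits can be correct. The lower bound covers all update rules and all joint encodings of the parameters. It is attained by skipping EMA updates, adjusting the momentum with the EMA Scaling Rule, and rounding with dither. On the noisy parabola, in the limit of small learning rate and high accuracy, this method with entropy coding is within 1.8 bits per parameter of optimal.

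## 1 Introduction

A model EMA $\zeta$ follows parameters $\theta\in\mathbb R^d$ through
$$\zeta_{k+1}=\rho\,\zeta_k+(1-\rho)\,\theta_k.\tag{1}$$
Busbridge et al. (2023) show that multiplying the batch size by $\kappa$ calls for the momentum $\rho^\kappa$. Under this *EMA Scaling Rule*, runs at different batch sizes approximate one Stochastic Differential Equation (SDE), and the approximation improves as the batch shrinks.

Finite precision works against this. Smaller batches mean more updates, and each update must be rounded. Busbridge et al. store the EMA in 32 bits and leave a general numerical analysis open (their Appendix I). Since the EMA is a second copy of the model, one would like to store far fewer bits. We ask how accurate *any* implementation can then be.

**Definition 1.1 ($b$-bit tracker).** A tracker has a random seed $U$, independent of the gradient noise, and a countably valued memory $M_k$, with $M_0$ constant. Its updates and outputs are
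$$M_{k+1}=F_k(M_k,\theta_k,\theta_{k+1},U),\qquad \hat\zeta_k=G_k(M_k,\theta_k,U),$$
for arbitrary measurable maps $F_k,G_k$. It uses $b$ bits per parameter if $H(M_k\mid\theta_k,U)\le bd$ bits at every step.

Any array of $bd$ bits qualifies, whether it holds floating-point numbers, block scales, compensation terms or a codebook index. The tracker may know the loss. It pays nothing for the clock, the seed, computation, or reading the current weights. Despite this freedom, a simple method is optimal.

**Definition 1.2 (Strided EMA).** Fix a stride $m\in\mathbb N$ and a grid spacing $\delta>0$. Let $Q_j(x)=\delta(\operatorname{round}(x/\delta+u_j)-u_j)$, where the seed supplies independent uniform $u_j\in[-\frac12,\frac12)^d$. Starting from $z_0=\theta_0$, set
$$z_{j+1}=Q_j\big(\rho^m z_j+(1-\rho^m)\theta_{jm}\big).$$
At steps $jm<k\le(j+1)m$, store the integer vector defining $z_{j+1}$ and output
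$$\hat\zeta_k=\omega_kz_{j+1}+(1-\omega_k)\theta_k,\qquad \omega_k=\rho^{\,k-jm-(m+1)/2}.$$

For SGD with additive isotropic Gaussian noise, our contributions are as follows.

1. We find the optimal finite-horizon trajectory error of $b$-bit trackers, up to constants, for every loss with Lipschitz gradient (Theorem 2.1). The Strided EMA attains it.
2. We deduce that, as the batch shrinks, every $b$-bit implementation stays at trajectory distance $\Omega(2^{-2b/3})$ from the limiting SDE (Corollary 2.1.1).
3. On the noisy parabola, we locate the required number of bits within an interval of length 1.8 at high accuracy. We also find its exact leading term for long averaging windows (Theorem 3.1).
4. On the same example, we show that stochastic rounding at every step gives an exponent no better than $1/2$ in the small-batch limit (Proposition 3.2).

## 2 The two-thirds law

We first explain the exponent informally and then state the results.

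### 2.1 Background and an informal discussion of precision

We write $\rho=e^{-\beta_0\eta}$ and translate so that $\theta_0=\zeta_0=0$. The exact run is
$$\theta^\star_{k+1}=\theta^\star_k-\eta\nabla f(\theta^\star_k,\zeta^\star_k)+\sigma_0\sqrt\eta\,\xi_k,\tag{2}$$
where $\zeta^\star$ is the EMA (1) of $\theta^\star$, the gradient is taken in $\theta$, and the $\xi_k\sim\mathcal N(0,I_d)$ are independent. Under the SGD and EMA Scaling Rules, $\eta$ is proportional to the batch size, while $\sigma_0,\beta_0>0$ stay fixed. The limiting SDE is
$$d\Theta_t=-\nabla f(\Theta_t,Z_t)\,dt+\sigma_0\,dW_t,\qquad dZ_t=\beta_0(\Theta_t-Z_t)\,dt.\tag{3}$$

Suppose the EMA is updated once every $\tau=m\eta$ units of time, on a grid of spacing $\delta\approx2^{-b}$. About $1/\tau$ rounding errors accumulate, for a total of $\delta/\sqrt\tau$. Skipping steps also has a cost. Between two updates, the integral of the weights has an unobserved fluctuation of variance about $\tau^3$, and these fluctuations add up to an error of order $\tau$. The two errors balance at $\tau=\delta^{2/3}$.

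This calculation concerns only one family of methods. Another tracker might watch every step, keep a small accumulator for recent fluctuations, or move its codebook with the weights. A teacher might even pass information to its future self by steering the student. The lower bound has to exclude all of these.

### 2.2 The two-thirds law through the lens of entropy

A tracked run uses the tracker's output as its teacher:
$$\theta_{k+1}=\theta_k-\eta\nabla f(\theta_k,\hat\zeta_k)+\sigma_0\sqrt\eta\,\xi_k.\tag{4}$$
From now on, $\zeta$ denotes the exact EMA of this run. For a random vector in $\mathbb R^d$, let $\|X\|^2=\mathbb E|X|^2/d$. Given a horizon $T$ and $n=\lfloor T/\eta\rfloor$, define
$$\operatorname{Err}=\max_{k\le n}\big(\|\theta_k-\theta^\star_k\|+\|\hat\zeta_k-\zeta^\star_k\|\big).$$

**Theorem 2.1 (Two-thirds law).** Assume that $\nabla f$ is $L$-Lipschitz in $(\theta,\zeta)$ and $|\nabla f(0,0)|\le L\sqrt d$. There are positive constants $c,C,\eta_0,b_0$, depending only on $L,\sigma_0,\beta_0,T$, such that the following holds for all $d\ge1$, $\eta\le\eta_0$ and $b\ge b_0$. Put
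$$\varepsilon=\min\{2^{-2b/3},\ 2^{-b}/\sqrt\eta\}.$$

1. Every $b$-bit tracker has $\operatorname{Err}\ge c\varepsilon$. This holds under any coupling of the runs (2) and (4).
2. The Strided EMA with a suitable $\delta\asymp2^{-b}$ and $m=\lceil\delta^{2/3}/\eta\rceil$ is a $b$-bit tracker with $\operatorname{Err}\le C\varepsilon$. If $d\ge b$, a variant whose memory takes at most $2^{bd}$ values satisfies the same bound.

The lower bound holds for each loss separately. A small error $\epsilon$ thus takes
$$\log_2\frac1\epsilon+\frac12\log_2\frac1{\max\{\eta,\epsilon\}}+O(1)$$
bits per parameter. Scaling down costs half a bit per halving of the batch until $\eta\approx\epsilon$, and nothing afterwards.

**Corollary 2.1.1 (Distance to the SDE).** Under the same assumptions, there is $c'>0$ such that, if $\eta\le c'2^{-2b/3}$, every $b$-bit tracker satisfies
$$\max_{k\le n}\big(\|\theta_k-\Theta_{k\eta}\|+\|\hat\zeta_k-Z_{k\eta}\|\big)\ge c'2^{-2b/3}$$
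under any coupling with (3).

The proofs are in Appendices B and C. At each step, we take the best estimate of the EMA available to the tracker and complete the run with fresh noise and exact averaging. We then follow the joint entropy of the final weights and a smoothed final average. Finite memory forces this entropy to drop, and we bound the drop at each step by the squared error that the step introduces.

## 3 Explicit bounds on the noisy parabola

We now take $f(\theta)=\frac a2|\theta|^2$ with $a>0$. This is the test problem of Busbridge et al., in its additive-noise form. Define
$$\mu=a+\beta_0,\qquad N=\frac\mu{\beta_0},\qquad V=\frac{\sigma_0^2\beta_0}{2\mu^2}.$$
At stationarity of (3), $N$ is the factor by which averaging reduces variance. The quantity $V=\operatorname{Var}(Z\mid\Theta)$ is the best mean squared error per coordinate without any memory. Neither depends on the batch size.

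### 3.1 The number of bits

Let $b^*(D)$ be the infimum of those $b$ for which, for all sufficiently small $\eta$, some $b$-bit tracker satisfies
$$\limsup_{n\to\infty}\frac1n\sum_{k\le n}\|\hat\zeta_k-\zeta_k\|^2\le DV.$$

**Theorem 3.1 (Bits for Polyak-Ruppert averaging).** For all $d\geq1$, $a,\beta_0,\sigma_0>0$ and $D\in(0,1)$,
$$b^*(D)\ge\frac{1-D}2\log_2N+\frac34\log_2\frac1D-2.25-2\sqrt D,$$
$$b^*(D)\le\frac12\log_2N+\frac34\log_2\frac1D-0.45+10\sqrt D.$$
The upper bound comes from the Strided EMA. Moreover, for fixed $D$,
$$\lim_{N\to\infty}\frac{b^*(D)}{\log_2N}=\frac{1-D}2.$$

As $D\to0$ at fixed $N$, the gap between the bounds tends to 1.8 bits. Compressing a finished EMA once would take only $\frac12\log_2(1/D)+O(1)$ bits. The rest is the cost of maintaining it.

The limit in $N$ is attained by tracking about a fraction $1-D$ of the coordinates accurately and storing nothing about the others.

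### 3.2 Rounding at every step

**Proposition 3.2.** On the noisy parabola with horizon $T$, suppose that (1) is followed at every step by unbiased stochastic rounding of each coordinate to a neighboring point of $\delta\mathbb Z$. There is $c>0$, depending only on $a,\sigma_0,\beta_0,T$, such that $\operatorname{Err}\ge c\sqrt\delta$ whenever $\delta\le c$ and $\eta\le c\delta$.

At the same spacing, the Strided EMA has error $O(\delta^{2/3})$. Both results of this section are proved in Appendix D.

## 4 Related work

**Scaling rules and update skipping.** Busbridge et al. (2023) prove first-order weak error bounds in exact arithmetic. They also observe that the update skipping of Grill et al. (2020) approximates their rule. Our results identify the best stride at a given precision and show that no other method has a better order of error.

**Low-precision moving averages.** Xu et al. (2025) and Topollai and Choromanska (2026) study the stalling of quantized EMAs in optimizer states. Zhan et al. (2026) analyze how rounding bias and variance are amplified, and use dithering to control them. These works analyze particular quantizers, while our lower bounds apply to all trackers. Subtractive dither and its entropy formula are classical (Roberts, 1962; Zamir and Feder, 1992).

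**Memory lower bounds for sums.** Braverman, Garg and Woodruff (2020) prove that approximating a sum of $n$ random signs needs $\Omega(\log n)$ bits. Yang, Grover and Kar (2016) show that distortion accumulates when independent Gaussians are summed along a network. Equation (5) below is a version of their identity. Their rate bound loses the ratio of the accumulated error to the variance of one summand, which diverges in our small-batch limit.

The closest work in technique is Wu, Wang and Deng (2026). They characterize finite-memory Gaussian mean estimation, including a logarithmic cost of working memory, and they too telescope a Gaussian-smoothed entropy. We claim neither that device nor that logarithmic phenomenon, which the $\log N$ term in Theorem 3.1 parallels. Our input is a trajectory whose current value is free side information and whose drift depends on the tracker's output. The joint potential of Appendix B handles both features, and the cubic growth of the remaining variance produces the exponent $2/3$.

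## 5 Conclusion

For SGD with Lipschitz gradients and additive isotropic Gaussian noise, a $b$-bit EMA can follow small-batch dynamics to accuracy of order $2^{-2b/3}$, and no better. The EMA Scaling Rule reaches this limit when it is applied to the interval between EMA updates. In the units of Theorem 2.1, that interval should be lengthened until $1-\rho^m\asymp2^{-2b/3}$.

## A Limitations

We treat plain SGD with Gaussian noise of constant isotropic covariance. The student is stored exactly, and the tracker influences it only through the gradient. Only memory that persists between steps is counted. Apart from the last claim of Theorem 2.1, the upper bounds count bits after ideal entropy coding. The constants in Theorem 2.1 may grow exponentially with $T$.

Our errors compare trajectories. They give no lower bound on the weak error of a single checkpoint, which is the quantity bounded by Busbridge et al. We report no experiments.

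## B An entropy inequality for trackers

In this appendix, $h$ denotes differential entropy in nats. The first lemma is a continuity bound of the kind studied by Polyanskiy and Wu (2016).

**Lemma B.1.** Let $A,R\in\mathbb R^p$ be square integrable. Let $\Gamma\sim\mathcal N(0,\Sigma)$, with $\Sigma\succ0$, be independent of $(A,R,W)$. Put $\nu^2=\mathbb E[R^\top\Sigma^{-1}R]$. Then
$$h(A+R+\Gamma\mid W)\le h(A+\Gamma\mid W)+\tfrac12\nu^2+\nu\sqrt p.$$
The last term can be dropped if $\mathbb E[R\mid A,W]=0$.

*Proof.* A linear change of variables reduces to $\Sigma=I$. Let $e^{-\varphi}$ be the conditional density of $A+\Gamma$ given $W$. Differentiating the Gaussian convolution gives
$$\nabla\varphi(x)=\mathbb E[\Gamma\mid A+\Gamma=x,W],\qquad \nabla^2\varphi(x)=I-\operatorname{Cov}(\Gamma\mid A+\Gamma=x,W)\preceq I.$$
By Gibbs' inequality and Taylor's theorem,
$$h(A+R+\Gamma\mid W)\le\mathbb E\varphi(A+R+\Gamma)\le h(A+\Gamma\mid W)+\mathbb E\langle\nabla\varphi(A+\Gamma),R\rangle+\tfrac12\nu^2.$$
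Since $\mathbb E|\nabla\varphi(A+\Gamma)|^2\le p$, the middle term is at most $\nu\sqrt p$. It vanishes when $\mathbb E[R\mid A,W]=0$. ∎

Let $S_k=(M_k,\theta_k,U)$. For a scalar $\alpha$ to be chosen, write the tracked run as
$$\theta_{k+1}=\alpha\theta_k+\eta g_k+\sigma_0\sqrt\eta\,\xi_k.$$
Here $g_k$ is a function of $S_k$, which we assume to be square integrable. Define
$$y_k=\mathbb E[\zeta_k\mid S_k],\qquad \mathcal E_k=\|\zeta_k-y_k\|^2,$$
$$r_{k+1}=\rho y_k+(1-\rho)\theta_k-y_{k+1},\qquad \ell_k=\|r_k\|^2.$$
Since $\hat\zeta_k$ is a function of $S_k$, we have $\mathcal E_k\le\|\hat\zeta_k-\zeta_k\|^2$.

The noise $\xi_k$ is independent of $(S_k,\zeta_k)$, so $\mathbb E[\zeta_{k+1}\mid S_k,\xi_k]=\rho y_k+(1-\rho)\theta_k$. Also, $S_{k+1}$ is a function of $(S_k,\xi_k)$. The tower property and Pythagoras' theorem give
$$\mathbb E[r_{k+1}\mid S_{k+1}]=0,\qquad \mathcal E_{k+1}=\rho^2\mathcal E_k+\ell_{k+1},\qquad\mathcal E_0=0.\tag{5}$$

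Next, set
$$P=\begin{pmatrix}\alpha&0\\1-\rho&\rho\end{pmatrix},\qquad w_j=P^j\binom10,\qquad \Sigma_j=\sigma_0^2\eta\sum_{i<j}w_iw_i^\top,$$
and let $v_j=\min_x\,(x,1)\Sigma_j(x,1)^\top$. The sequence $v_j$ is nondecreasing, with $v_0=v_1=0$. When $g\equiv0$, it is the variance of a coordinate of $\zeta_j$ given $\theta_j$.

For $s>0$, let $\Sigma_j^s=\Sigma_j+\operatorname{diag}(0,s)$. For $j\ge1$, the Schur complement formula gives
$$\det\Sigma^s_j=(\Sigma_j)_{11}(s+v_j),\qquad \big((\Sigma_j^s)^{-1}\big)_{22}=\frac1{s+v_j}.$$

**Proposition B.2.** For every $b$-bit tracker, $t\ge1$ and $s>0$,
$$\ln\Big(1+\frac{v_t}s\Big)\le 2b\ln2+\sum_{k=1}^t\frac{\rho^{2(t-k)}\ell_k}{s+v_{t-k}}+K_t,\tag{6}$$
where
$$K_t=\ln\frac{\|\theta_t\|^2}{(\Sigma_t)_{11}}+\sum_{k<t}\big(\nu_k^2+2\sqrt2\,\nu_k\big),\qquad \nu_k^2=\eta^2\|g_k\|^2\,w_{t-k-1}^\top(\Sigma^s_{t-k})^{-1}w_{t-k-1}.$$
If $g\equiv0$, then $K_t=0$.

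*Proof.* Let $P$ act coordinatewise on $\mathbb R^d\times\mathbb R^d$. Take $\Gamma_j\sim\mathcal N(0,\Sigma_j^s\otimes I_d)$, independent of the run and the seed. For $0\le k\le t$, define
$$A_k=P^{t-k}(\theta_k,y_k),\qquad \Psi_k=h(A_k+\Gamma_{t-k}\mid U).$$

*Endpoints.* Since $A_0=0$,
$$\Psi_0=\tfrac d2\ln\big[(2\pi e)^2(\Sigma_t)_{11}(s+v_t)\big].$$
Write $\Gamma_0=(0,\sqrt s\,\xi')$. Given $(\theta_t,U)$, the vector $y_t$ is a function of $M_t$. Its conditional mutual information with $y_t+\sqrt s\,\xi'$ is therefore at most $bd\ln2$. Hence
$$\Psi_t=h(\theta_t\mid U)+h(y_t+\sqrt s\,\xi'\mid\theta_t,U)\le\tfrac d2\ln\big[(2\pi e)^2\|\theta_t\|^2s\big]+bd\ln2.$$

*One step.* Fix $k<t$ and let $j=t-k-1$. By the definitions,
$$P(\theta_k,y_k)+(\eta g_k+\sigma_0\sqrt\eta\,\xi_k,\,0)=(\theta_{k+1},\,y_{k+1}+r_{k+1}).$$
Applying $P^j$ and adding $\Gamma_j$ gives two expressions for one random vector:
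$$X=A_k+w_j\otimes\eta g_k+\big[w_j\otimes\sigma_0\sqrt\eta\,\xi_k+\Gamma_j\big]=A_{k+1}+(0,\rho^jr_{k+1})+\Gamma_j.$$
The bracket has the law of $\Gamma_{j+1}$ and is independent of $S_k$. Lemma B.1, with $A=A_k+w_j\otimes\eta g_k$ and $R=-w_j\otimes\eta g_k$, yields
$$\Psi_k\le h(X\mid U)+\tfrac d2\big(\nu_k^2+2\sqrt2\,\nu_k\big).$$

In the second expression, $(A_{k+1},U)$ is a function of $S_{k+1}$. By (5), the centered case of Lemma B.1 applies:
$$h(X\mid U)\le\Psi_{k+1}+\frac d2\,\frac{\rho^{2j}\ell_{k+1}}{s+v_j}.$$
When $j=0$, the covariance of $\Gamma_j$ is singular. In that case, subtract $h(\theta_t\mid U)$ from both entropies and apply the lemma to the second component with $W=(\theta_t,U)$. This gives the same inequality.

Summing over $k$ and dividing by $d/2$ proves (6). If $g\equiv0$, then $\nu_k=0$ and $\|\theta_t\|^2=(\Sigma_t)_{11}$, so $K_t=0$. ∎

## C Proof of the two-thirds law

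Here $c,C$ are positive constants that depend only on $L,\sigma_0,\beta_0,T$ and may change between lines. We take $\eta_0\le\min\{1,T/4\}$.

### C.1 The lower bound

We may assume $\operatorname{Err}\le1$. Gronwall's inequality bounds $\|\theta_k^\star\|$ and $\|\zeta_k^\star\|$ by $C$. The same then holds for $\|\theta_k\|$, $\|\hat\zeta_k\|$ and $\|\nabla f(\theta_k,\hat\zeta_k)\|$.

Apply Proposition B.2 with $\alpha=1$ and $g_k=-\nabla f(\theta_k,\hat\zeta_k)$. Then $w_i=(1,1-\rho^i)^\top$ and $(\Sigma_j)_{11}=\sigma_0^2\eta j$. With $\bar\rho_j=j^{-1}\sum_{i<j}\rho^i$,
$$v_j=\sigma_0^2\eta\sum_{i<j}(\rho^i-\bar\rho_j)^2=\frac{\sigma_0^2\eta}{2j}\sum_{i,i'<j}(\rho^i-\rho^{i'})^2.$$
For $i,i'\le n$, we have $c\eta|i-i'|\le|\rho^i-\rho^{i'}|\le C\eta|i-i'|$. It follows that
$$v_j\ge c(\eta j)^3\qquad(2\le j\le n).$$
Consequently, for $1\le j\le n$,
$$w_{j-1}^\top(\Sigma_j^s)^{-1}w_{j-1}=\frac1{\sigma_0^2\eta j}+\frac{(\rho^{j-1}-\bar\rho_j)^2}{s+v_j}\le\frac C{\eta j},$$
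where the second fraction vanishes for $j=1$.

Thus $\nu_k^2\le C\eta/(t-k)$. This gives $\sum_k\nu_k\le C\sqrt{\eta t}\le C$, and hence also $\sum_k\nu_k^2\le C$. For $n/2\le t\le n$, we conclude that $K_t\le C$, uniformly in $s$, and that $v_t\ge c$.

Choose $s=c_14^{-b}$ with $c_1$ a small enough constant. For each such $t$, (6) becomes
$$1\le\sum_{k\le t}\frac{\rho^{2(t-k)}\ell_k}{s+v_{t-k}}.$$
Multiply by $\rho^{2(n-t)}\ge c$ and sum over $t$. Since $\mathcal E_n=\sum_k\rho^{2(n-k)}\ell_k$ by (5),
$$\frac c\eta\le\mathcal E_n\sum_{j<n}\frac1{s+v_j}\le\mathcal E_n\Big(\frac2s+\frac1\eta\int_0^\infty\frac{dx}{s+cx^3}\Big)\le C\,\mathcal E_n\Big(\frac1s+\frac1{\eta s^{2/3}}\Big).$$
Therefore
$$\mathcal E_n\ge c\min\{s/\eta,\ s^{2/3}\}\ge c\,\varepsilon^2.\tag{7}$$

An EMA is a convex combination of past iterates, so $\|\zeta_n-\zeta_n^\star\|\le\operatorname{Err}$. Hence $\sqrt{\mathcal E_n}\le\|\hat\zeta_n-\zeta_n\|\le2\operatorname{Err}$. No step used the form of the coupling, and part 1 follows. ∎

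*Proof of Corollary 2.1.1.* Call the quantity to be bounded $\operatorname{Err}'$, and assume it is at most 1. The SDE has bounded second moments, so (7) holds as before, now with $\varepsilon=2^{-2b/3}$.

Let $\bar Z_n$ be the discrete EMA of the samples $\Theta_{k\eta}$. Then
$$\Theta_{n\eta}-Z_{n\eta}=\int_0^{n\eta}e^{-\beta_0(n\eta-u)}\,d\Theta_u,\qquad \Theta_{n\eta}-\bar Z_n=\sum_{i<n}\rho^{n-1-i}\big(\Theta_{(i+1)\eta}-\Theta_{i\eta}\big).$$
The two deterministic integrands differ by at most $\beta_0\eta$. Itô's isometry and the moment bound on the drift give $\|Z_{n\eta}-\bar Z_n\|\le C\eta$. Thus $c2^{-2b/3}\le\sqrt{\mathcal E_n}\le2\operatorname{Err}'+C\eta$, which proves the claim for small $c'$. ∎

### C.2 Two identities for the Strided EMA

Let $\epsilon_j$ be the rounding error of $Q_j$. Given all gradient noise and all earlier dithers, $\epsilon_j$ is uniform on $[-\delta/2,\delta/2]^d$. The rounding errors are therefore independent of one another and of the gradient noise, with $\|\epsilon_j\|^2=\delta^2/12$.

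Write $\Delta_i=\theta_{i+1}-\theta_i$, and let $jm<k\le(j+1)m$. Unrolling the two recursions gives
$$\theta_k-\zeta_k=\sum_{i<k}\rho^{k-1-i}\Delta_i,\qquad \theta_k-z_{j+1}=\sum_{i<k}\rho^{m(j-\lfloor i/m\rfloor)}\Delta_i-\sum_{l\le j}\rho^{m(j-l)}\epsilon_l.$$
Let $\bar\imath=m\lfloor i/m\rfloor+(m-1)/2$ be the midpoint of the block containing $i$. Since $\hat\zeta_k=\theta_k-\omega_k(\theta_k-z_{j+1})$,
$$\hat\zeta_k-\zeta_k=\sum_{i<k}q_{k,i}\Delta_i+\omega_k\sum_{l\le j}\rho^{m(j-l)}\epsilon_l,\qquad q_{k,i}=\rho^{k-1-i}-\rho^{k-1-\bar\imath}.\tag{8}$$

The map $(M_k,u_j)\mapsto M_k-u_j=z_{j+1}/\delta$ is a measure-preserving bijection from $\mathbb Z^d\times[-\frac12,\frac12)^d$ to $\mathbb R^d$. So, for any $W$ independent of $u_j$, and with both sides in the same units,
$$H(M_k\mid u_j,W)=h(z_{j+1}/\delta\mid W).\tag{9}$$

### C.3 The upper bound

Take $\delta\le1$ and $m=\lceil\delta^{2/3}/\eta\rceil$, so that $\delta^2\le m\eta\le2$. Then $|q_{k,i}|\le C(m-1)\eta$ and $\omega_k^{\pm1}\le C$, and there are at most $C/(m\eta)$ roundings. Substituting (4) into (8) gives
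$$\|\hat\zeta_k-\zeta_k\|\le C(m-1)\eta\Big(1+\eta\sum_{i<k}\|\nabla f(\theta_i,\hat\zeta_i)\|\Big)+\frac{C\delta}{\sqrt{m\eta}}.$$
Together with (4), this shows that $x_k=\max_{i\le k}(\|\theta_i\|+\|\hat\zeta_i\|)$ satisfies $x_k\le C(1+\eta\sum_{i<k}x_i)$. Gronwall's inequality gives $x_k\le C$. Hence $\|\hat\zeta_k-\zeta_k\|\le C\varepsilon'$, where
$$\varepsilon'=(m-1)\eta+\frac\delta{\sqrt{m\eta}}\le2\min\{\delta^{2/3},\ \delta/\sqrt\eta\}.$$
The last inequality follows by treating $\eta\ge\delta^{2/3}$, where $m=1$, separately from $\eta<\delta^{2/3}$.

Subtracting (2) from (4), with the same noise in both runs,
$$\|\theta_k-\theta_k^\star\|\le L\eta\sum_{i<k}\Big(2\max_{l\le i}\|\theta_l-\theta_l^\star\|+C\varepsilon'\Big).$$
A second application of Gronwall's inequality gives $\operatorname{Err}\le C\varepsilon'$.

The bound on $x_k$ also implies $\|z_{j+1}\|\le C$. By (9) and the maximum entropy property of the Gaussian, the memory has entropy at most $d\log_2(C/\delta)$ bits given the seed. Taking $\delta=C_12^{-b}$ for a large constant $C_1$, and $b_0\ge\log_2C_1$, proves the first claim of part 2.

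*A hard memory limit.* Let
$$Y=\max_k\Big|\sqrt\eta\sum_{i<k}\xi_i\Big|+\max_j\Big|\sum_{l\le j}\epsilon_l\Big|,$$
with both maxima taken over the horizon. Summation by parts gives $|z_{j+1}|\le\max_{i\le jm}|\theta_i|+2Y$. Gronwall's inequality, applied pathwise, then bounds every iterate, stored vector and output of both runs by $C(\sqrt d+Y)$.

Each sum in $Y$ is a martingale whose final value $X$ satisfies $\mathbb Ee^{\langle x,X\rangle}\le e^{C|x|^2}$ for all $x$. Averaging over a Gaussian $x$ gives $\mathbb Ee^{c|X|^2}\le2^d$. Doob's inequality and Cauchy-Schwarz then give $\mathbb Ee^{cY^2}\le C^d$. In particular $\mathbb EY^4\le Cd^2$, and for a large constant $R_0$,
$$\Pr\big(\max_j|z_j|>R_0\sqrt d\big)\le e^{-4d}.$$

Modify the tracker so that, at the first such overflow, it enters an absorbing state with output 0. The pathwise bound still holds, with $Y$ taken from the unmodified run. By Cauchy-Schwarz, the error grows by at most $Ce^{-d}$, which is at most $C\varepsilon$ when $d\ge b$.

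Every other state is an integer vector whose unit cube lies in the ball of radius $(R_0/\delta+1)\sqrt d$. Comparing volumes shows that there are at most $(C/\delta)^d$ states. This is at most $2^{bd}$ after enlarging $C_1$. ∎

## D Proofs for the noisy parabola

In this appendix, $\alpha=1-a\eta$ and $g\equiv0$. We abbreviate $\beta=\beta_0$.

### D.1 The conditional variance

As $\eta\to0$, the matrices $\Sigma_{\lfloor t/\eta\rfloor}$ converge to $\sigma_0^2\int_0^tw(u)w(u)^\top du$, where
$$w(u)=\Big(e^{-au},\ \beta\,\frac{e^{-\beta u}-e^{-au}}{a-\beta}\Big)^\top.$$
The case $a=\beta$ is understood by continuity. The summands decay exponentially, so the convergence also holds for $t=\infty$.

Put $y=\mu t/2$, $x=|a-\beta|t/2<y$ and $\operatorname{shc}u=\sinh(u)/u$. Taking the Schur complement, $v_{\lfloor t/\eta\rfloor}$ converges to
$$v(t)=\frac{\sigma_0^2\beta\,(1-e^{-2\beta t})}{2(a-\beta)^2}\Big[1-\frac{4a\beta}{\mu^2}\,\frac{\sinh^2y}{\sinh(at)\sinh(\beta t)}\Big].$$
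Using $\sinh(at)\sinh(\beta t)=\sinh^2y-\sinh^2x$, this becomes
$$v(t)=V\psi(t)\,(1-\chi(t)),\qquad \psi(t)=1-e^{-2\beta t},\qquad \chi(t)=\frac{\operatorname{shc}^2x}{\operatorname{shc}(at)\operatorname{shc}(\beta t)}.$$
Likewise $v_\infty\to V$.

We need the inequality $\coth u-1/u\ge u/(3+u)$ for $u>0$. It holds because $(3+u)(u\cosh u-\sinh u)-u^2\sinh u$ vanishes at 0 and has derivative
$$(u\cosh u-\sinh u)+u(\sinh u-ue^{-u})\ge0.$$
Since $(\ln\operatorname{shc})'(u)=\coth u-1/u$, we obtain
$$\frac1\chi-1=\frac{y^2}{y^2-x^2}\Big(\frac{\operatorname{shc}^2y}{\operatorname{shc}^2x}-1\Big)\ge\frac{2y^2}{y^2-x^2}\int_x^y\Big(\coth u-\frac1u\Big)du\ge\frac{y^2}{3+y}.\tag{10}$$

### D.2 The lower bound in Theorem 3.1

By (5), $\sum_{k\le n}\ell_k=\rho^2\mathcal E_n+(1-\rho^2)\sum_{k\le n}\mathcal E_k$. Also $\mathcal E_n\le v_n\le v_\infty$. Average (6) over $t\le n$ and let $n\to\infty$. For a tracker with long-run error at most $DV$, this gives
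$$\ln\Big(1+\frac{v_\infty}s\Big)\le2b\ln2+DV(1-\rho^2)\sum_{j\ge0}\frac{\rho^{2j}}{s+v_j}.$$
Set $s=\lambda V$ and let $\eta\to0$. By dominated convergence,
$$\ln(1+1/\lambda)\le2b\ln2+D\int_0^\infty\frac{\psi'(t)\,dt}{\lambda+\psi(1-\chi)}.$$

We have $\int_0^\infty\psi'/(\lambda+\psi)\,dt=\ln(1+1/\lambda)$. By (10) and $e^{2\beta t}-1\ge2\beta t$,
$$\frac{\psi'}{\lambda+\psi(1-\chi)}-\frac{\psi'}{\lambda+\psi}\le\frac{\psi'\chi}{\lambda+\psi(1-\chi)}\le\frac{2\beta}{\lambda+2\beta t\,y^2/(3+y)}.$$
Since $2\beta t=4y/N$, the integral of the right side is at most
$$\int_0^\infty\frac{(3+y)\,dy}{3N\lambda/4+y^3}=\gamma(3p^2+p),\qquad \gamma=\frac{2\pi}{3\sqrt3},\quad p=\Big(\frac{3N\lambda}4\Big)^{-1/3}.$$
Hence, for every $p>0$,
$$2b\ln2\ge(1-D)\ln\big(1+\tfrac34Np^3\big)-\gamma D(3p^2+p).$$

Choose $p=(2\gamma D)^{-1/2}$. The subtracted term equals $\frac32+\sqrt{\gamma D/2}$. Using $\ln\big(\frac34(2\gamma)^{-3/2}\big)>-1.613$ and $D\ln(1/D)\le2\sqrt D/e$, we get
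$$2b\ln2\ge(1-D)\ln N+\tfrac32\ln(1/D)-3.113-2\sqrt D.$$
Dividing by $2\ln2$ proves the lower bound. ∎

### D.3 The upper bound and the limit in Theorem 3.1

Use the Strided EMA with
$$D'=De^{-6\sqrt D},\qquad \tau=\frac{2\sqrt{D'}}\mu,\qquad m=\Big\lceil\frac\tau\eta\Big\rceil,\qquad \delta^2=16\beta\tau VD'=\frac{32VD'^{3/2}}N.$$
These choices give $\beta\tau<2\sqrt D$.

*Error.* The increments $\Delta_i$ are obtained from $\sigma_0\sqrt\eta\,\xi_i$ by the causal filter $(1-z)/(1-\alpha z)$. Its modulus on the unit circle is at most $2/(1+\alpha)$. Thus
$$\Big\|\sum_iq_{k,i}\Delta_i\Big\|^2\le\frac{4\sigma_0^2\eta}{(1+\alpha)^2}\sum_iq_{k,i}^2.$$
For $i$ in block $l\le j$, the mean value theorem gives $|q_{k,i}|\le\beta\eta\,|i-\bar\imath|\,\rho^{m(j-l-1)}$. Within one block, $\sum_i(i-\bar\imath)^2\le m^3/12$. Also $\omega_k^{\pm2}\le\rho^{-m}$.

The loss does not involve the teacher, so the two sums in (8) are independent. Using $1-e^{-2\beta\tau}\ge2\beta\tau e^{-\beta\tau}$,
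$$\limsup_{\eta\to0}\ \sup_k\|\hat\zeta_k-\zeta_k\|^2\le\frac{e^{2\beta\tau}}{1-e^{-2\beta\tau}}\cdot\frac{\sigma_0^2\beta^2\tau^3+\delta^2}{12}\le e^{3\beta\tau}VD'<DV.$$

*Memory.* Here $\theta_k$ is independent of the seed, so (9) applies with $W=\theta_k$. Given $\theta_k$, the vector $z_{j+1}$ is a translate of $\hat\zeta_k/\omega_k$. For small $\eta$, we have $\|\hat\zeta_k-\mathbb E[\zeta_k\mid\theta_k]\|\le\sqrt{v_\infty}+\sqrt{DV}$. The number of bits per parameter is therefore at most
$$\frac12\log_2\frac{2\pi e\,\rho^{-m}\big(\sqrt{v_\infty}+\sqrt{DV}\big)^2}{\delta^2}.$$
As $\eta\to0$, this has a limit no larger than
$$\frac12\log_2\Big(\frac{\pi e}{16}\,ND^{-3/2}e^{13\sqrt D}\Big).$$
Since $\frac12\log_2(\pi e/16)<-0.45$ and $13/(2\ln2)<10$, the upper bound follows.

*Long windows.* Fix $D_0\in(0,D)$ and a probability $p_0>(1-D)/(1-D_0)$. Let the seed select each coordinate with probability $p_0$. On selected coordinates, run the one-dimensional tracker above with accuracy $D_0$. On the others, store nothing and output $\mathbb E[\zeta_k\mid\theta_k]$.

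As $\eta\to0$, the relative error is at most $p_0D_0+1-p_0<D$. The memory is at most $p_0(\frac12\log_2N+O_{D_0}(1))$ bits per parameter. Let $N\to\infty$, then $p_0\downarrow(1-D)/(1-D_0)$, and then $D_0\to0$. This gives $\limsup b^*(D)/\log_2N\le(1-D)/2$, which matches the lower bound. ∎

### D.4 Proof of Proposition 3.2

All coordinates have the same law, so we work with one. We may assume $\operatorname{Err}^2\le\delta$. The update before rounding is $x_k=(1-\rho)(\theta_k-\hat\zeta_k)$.

The rounding error is conditionally centered. Its conditional variance equals $\delta|x_k|-x_k^2$ when $|x_k|\le\delta$, and exceeds that negative quantity otherwise. Hence
$$\mathbb E(\hat\zeta_{k+1}-\zeta_{k+1})^2\ge\rho^2\,\mathbb E(\hat\zeta_k-\zeta_k)^2+\delta\,\mathbb E|x_k|-\mathbb Ex_k^2.$$

For $n/2\le k\le n$, the variable $\theta_k-\zeta_k$ is a centered Gaussian with variance between two positive constants. The lower bound holds because its coefficient on $\xi_{k-1-j}$ is at least $\sigma_0\sqrt\eta\,(1-\mu\eta j)$. For small $\delta$, it follows that $\mathbb E|x_k|\ge c\eta$ and $\mathbb Ex_k^2\le C\eta^2$.

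When $\eta/\delta$ is small enough, each of these steps adds at least $c\delta\eta$ to the mean squared error. There are at least $c/\eta$ such steps, and $\rho^{2n}\ge c$. Therefore $\operatorname{Err}^2\ge c\delta$. ∎
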